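\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the convergence rates for partially shape-constrained function-on-scalar regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient functions of a function-on-scalar regression are often known to be monotone, convex or positive on part of their domain. Han, Park and Kim showed that a local linear estimator subject to such constraints on a finite grid has maximal error $O_P(h^2+\sqrt{\log n/(nh)})$ on that grid. Their proof rests on a uniform convergence theorem for the unconstrained estimator. We give a short, self-contained proof that needs no such theorem. It consists of a count of design points, a completed square and a variance bound. The argument removes the logarithmic factor, uses only second moments, and puts no restriction on the number of visits per subject. We make explicit a joint moment condition on covariates and errors, and show by example that it cannot be dropped. The same argument gives a mean-square bound for growing grids and, with an approximation step proved in full, the rate of the constrained regression spline.
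\end{abstract}

\noindent\textbf{Keywords}: Longitudinal data, partial shape constraints, local linear smoothing, regression splines, rates of convergence

\section{Introduction}

Longitudinal outcomes are commonly viewed as curves recorded at scattered times. Function-on-scalar regression relates the curve $Y_i$ of the $i$th subject to a covariate vector $\X_i\in\R^p$ through
\begin{align}\label{model}
Y_i(t)=\X_i^\top\vb(t)+\varepsilon_i(t)\qquad(t\in[0,1]),
\end{align}
where $\vb=(\beta_1,\ldots,\beta_p)^\top$. Prior knowledge about a coefficient may concern only part of the domain. A drug effect, for instance, may be known to grow during the first weeks of a trial, with nothing known about the later weeks. Han, Park and Kim \cite{HPK} built such partial shape constraints into a kernel estimator and a spline estimator. Their main kernel result, Theorem 2.2.2 of \cite{HPK}, states that if the constraints are correct, then on any given finite grid $\mathcal G_M$ the estimator with bandwidth $h$ satisfies
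\begin{align}\label{HPK-rate}
\max_{t\in\mathcal G_M}\|\widehat\vb(t)-\vb(t)\|=O_P\bigg(h^2+\sqrt{\frac{\log n}{nh}}\bigg).
\end{align}
Their Theorem 2.3.1 is the spline counterpart.

The kernel estimator extends that of Yagi et al.\ \cite{Yagi} for scalar responses. Theorem 1 of \cite{Yagi}, the closest earlier result, bounds the mean squared error over the grid, again with a logarithmic factor. For splines, \cite{HWZ} obtained unconstrained rates with longitudinal data, and \cite{MKW} obtained constrained rates with scalar responses. Other approaches to shape-constrained functional regression use Bernstein polynomials \cite{Ghosal} or conic optimization \cite{Durban}.

In \cite{HPK}, the bound \eqref{HPK-rate} is derived from their Proposition 2.2.1, which controls the unconstrained estimator uniformly over $[0,1]$. That proposition needs an exponential inequality for unbounded errors that are dependent within subjects. Its conditions accordingly tie the bandwidth and the numbers of visits to a higher moment of $\|\varepsilon\|_\infty$.

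In this article, we bypass the unconstrained estimator. The true coefficient is feasible, so the constrained fit has a criterion value no larger than that of the truth. Turning this comparison into an error bound takes only a lower bound on the design matrix, which comes from counting, and the variance of one weighted average of the errors. No truncation, discretization of a supremum, tail bound for the errors, or matrix inversion is involved. The tools are classical. The comparison is the basic inequality of least squares \cite{vdG}, and bounding a Gram matrix from below by counting is an elementary form of the small-ball idea \cite{KM}. Our contribution is to show that they suffice here, and that they give a sharper conclusion.

Section \ref{sec:method} states the results, for the kernel estimator in Section \ref{sec:kernel} and for the spline estimator in Section \ref{sec:spline}. Section \ref{sec:disc} discusses their scope. Appendix \ref{app:kernel} contains the entire proof of \eqref{HPK-rate}. Appendix \ref{app:more} treats growing grids and the moment condition, and Appendix \ref{app:spline} treats splines.

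\section{Methodology}\label{sec:method}

\subsection{Problem setup}

The pairs $(\X_i,\varepsilon_i)$, $i=1,\ldots,n$, are independent copies of $(\X,\varepsilon)$, with $\E(\varepsilon(t)\mid\X)=0$. The curve $Y_i$ is observed at times $T_{i,1},\ldots,T_{i,L_i}$. These are independent copies of a variable $T$ with density $\pi$ on $[0,1]$, drawn independently of the covariates and errors. The integers $L_i\ge1$ are independent of everything else. We condition on them throughout, and none of our bounds depends on their values.

Write $\varepsilon_T=\varepsilon(T)$ and $Y=\X^\top\vb(T)+\varepsilon_T$. For a function $F$ of $(\X,T,\varepsilon_T)$, let
\[
\Pn F=\frac1n\sum_{i=1}^n\frac1{L_i}\sum_{\ell=1}^{L_i}F\big(\X_i,T_{i,\ell},\varepsilon_i(T_{i,\ell})\big).
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the grid, and may change from line to line. Both estimators are studied under the following conditions.
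\begin{enumerate}
\item[$(A1)$] $\pi$ is bounded away from zero and infinity.
\item[$(A2)$] $\E\|\X\|^2<\infty$, and $\E(\X\X^\top)$ is positive definite.
\item[$(A3)$] $\sup_t\E\{\|\X\|^2\varepsilon(t)^2\}<\infty$.
\end{enumerate}

\begin{remark}\label{rmk:moment}
Condition $(A1)$ follows from $(K0)$ of \cite{HPK}, and $(A2)$ from their assumption that $\mathrm{Var}(\X)$ is positive definite. Their condition $(K2)$ is $\E\|\varepsilon\|_\infty^k<\infty$ for some $k>2$. It gives $(A3)$ if $\X$ is bounded, or is independent of $\varepsilon$, or has a finite moment of order $2k/(k-2)$. A bounded conditional error variance also gives $(A3)$. The main text of \cite{HPK} lists no joint condition of this kind, but one has to be understood: Appendix \ref{app:more} shows that \eqref{HPK-rate} can fail otherwise.
\end{remark}

\subsection{Estimation: Constrained kernel-weighted least squares}\label{sec:kernel}

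Let $\mathcal G_M=\{t_0<\cdots<t_M\}\subset[0,1]$ and $K_h(u)=K(u/h)/h$. The estimator $(\hat a_m,\hat b_m)_{m=0}^M$ minimizes
\begin{align}\label{kernel-crit}
\sum_{m=0}^M\Pn\Big[K_h(T-t_m)\big\{Y-\X^\top a_m-(T-t_m)\X^\top b_m\big\}^2\Big]
\end{align}
over a closed set $\mathcal C\subset\R^{2p(M+1)}$, and $\widehat\vb(t_m)=\hat a_m$. By the normal equations, \eqref{kernel-crit} differs by a constant from the objective of the quadratic program (2.4) in \cite{HPK}, so the two estimators coincide.

In \cite{HPK}, monotonicity, convexity and positivity of $\beta_j$ on an interval are imposed at the grid points of that interval by
\[
a_{m,j}\ge a_{m-1,j},\qquad a_{m,j}-a_{m-1,j}\ge(t_m-t_{m-1})\,b_{m-1,j},\qquad a_{m,j}\ge0,
\]
respectively. If $\beta_j$ has the shape in question, its true values and slopes satisfy these inequalities. Hence, for any combination of shapes and intervals, the null hypothesis implies
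\begin{align}\label{feasible}
\big(\vb(t_m),\vb'(t_m)\big)_{m=0}^M\in\mathcal C.
\end{align}
We use nothing else about the constraints. The remaining conditions are as follows.
\begin{enumerate}
\item[$(A4)$] $K$ is a symmetric density, continuous on $[-1,1]$ and zero outside it.
\item[$(A5)$] $\vb'$ is Lipschitz, $h\to0$ and $nh\to\infty$.
\end{enumerate}
In \cite{HPK}, $K$ is Lipschitz on $[-1,1]$, $\vb''$ is continuous, and $(K3)$--$(K4)$ give $h\asymp n^{-a}$ with $0<a<1$. Thus $(A4)$ and $(A5)$ hold there.

\begin{thm}\label{thm:kernel}
Assume $(A1)$--$(A5)$ and \eqref{feasible}. For every $M\ge1$ and every grid $\mathcal G_M$,
\[
\max_{0\le m\le M}\Big\{\|\widehat\vb(t_m)-\vb(t_m)\|+h\|\hat b_m-\vb'(t_m)\|\Big\}=O_P\Big(h^2+\frac1{\sqrt{nh}}\Big).
\]
In particular, \eqref{HPK-rate} holds.
\end{thm}

The same proof bounds the average error over a grid of any size.

\begin{cor}\label{cor:grid}
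Assume in addition that $nh/\log n\to\infty$. Let $M$, the nonrandom grid and $\mathcal C$ depend on $n$ in any way compatible with \eqref{feasible}. Then
\[
\frac1{M+1}\sum_{m=0}^M\|\widehat\vb(t_m)-\vb(t_m)\|^2=O_P\Big(h^4+\frac1{nh}\Big).
\]
\end{cor}

\begin{remark}
Suppose that the grid contains $0$ and $1$, that its spacings are at most $C/M$, and that $M\ge1/h$. Extend $\widehat\vb$ by linear interpolation. The linear interpolant of $\vb$ is within $CM^{-2}$ of $\vb$, so $\int_0^1\|\widehat\vb-\vb\|^2$ also has the order in Corollary \ref{cor:grid}. For $h\asymp n^{-1/5}$ this gives $\int_0^1\|\widehat\vb-\vb\|=O_P(n^{-2/5})$, which is the rate in Remark 3 of \cite{HPK} without the logarithm.
\end{remark}

\subsection{Estimation: Constrained regression splines}\label{sec:spline}

Let $\mathcal S_j$ be a space of splines of order $q$ on $[0,1]$, that is, piecewise polynomials of degree less than $q$ with $q-2$ continuous derivatives. The knots may differ with $j$. For each $j$, fix $r_j\in\{0,1,2\}$ with $r_j\le q-2$. The constraints on $s_j\in\mathcal S_j$ form a fixed, finite and possibly empty list of conditions of the form
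\[
s_j^{(r_j)}\ge0\ \text{ on }\mathcal I\qquad\text{or}\qquad s_j^{(r_j)}\le0\ \text{ on }\mathcal I,
\]
where each interval $\mathcal I$ has knots of $\mathcal S_j$ as its endpoints. When $r_j=2$, the sign of $s_j'$ may also be prescribed at these endpoints or at $0$, which covers shapes such as ``increasing and convex.'' The sign restrictions on $I$-spline and $C$-spline coefficients in \cite{HPK} are the cases $(q,r_j)=(3,1)$ and $(4,2)$.

The estimator $\widehat\vb$ minimizes $\Pn\{Y-\X^\top s(T)\}^2$ over the feasible $s\in\mathcal S_1\times\cdots\times\mathcal S_p$. We impose the usual conditions on knots and smoothness.
\begin{enumerate}
\item[$(B1)$] All knot spacings lie in $[c/K_n,C/K_n]$, where $K_n\to\infty$ and $K_n\log K_n=o(n)$.
\item[$(B2)$] $\vb^{(q-1)}$ is Lipschitz.
\end{enumerate}

\begin{thm}\label{thm:spline}
Assume $(A1)$--$(A3)$ and $(B1)$--$(B2)$. If $\vb$ satisfies the constraints, strictly or not, then
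\[
\|\hat\beta_j-\beta_j\|_{L_2}^2=O_P\big(K_nn^{-1}+K_n^{-2q}\big),\qquad j=1,\ldots,p.
\]
The choice $K_n\asymp n^{1/(2q+1)}$ gives the rate $O_P(n^{-2q/(2q+1)})$.
\end{thm}

\section{Discussion}\label{sec:disc}

In both theorems the constraints enter only through one feasible point near the truth. For the kernel estimator this point is the truth itself. For the spline estimator it has to be constructed, which is a deterministic task. Dependence within subjects is absorbed by Jensen's inequality, so the numbers of visits play no role.

Three points delimit the results. First, as in the statement in \cite{HPK}, $M$ is fixed in Theorem \ref{thm:kernel}. For growing grids, Corollary \ref{cor:grid} controls the maximal error only up to a factor $\sqrt{M+1}$. Second, we neither use nor reprove the uniform bound for the unconstrained estimator. Third, the proofs in \cite{HPK} and the conditions for their spline theorem appear in a supplement that was not available to us. Our account of their argument follows their main text, and we have not compared the conditions of Theorem \ref{thm:spline} with that list item by item.

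\appendix

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

Clearly $\E\Pn F=\E F$. If the vector $F$ has mean zero, then
\begin{align}\label{variance}
\E\|\Pn F\|^2\le n^{-1}\E\|F\|^2.
\end{align}
Indeed, the $n$ within-subject averages are independent and centered, and by Jensen's inequality each has second moment at most $\E\|F\|^2$.

\begin{lem}[Counting]\label{lem:count}
Assume $(A1)$--$(A2)$, and fix $q\ge1$ and $A>0$. There is $c>0$ such that, for each interval $I\subset[0,1]$, with probability at least $1-pq\exp(-cn|I|)$,
\begin{align}\label{count}
\Pn\big[\mathbf 1_I(T)\{\X^\top g(T)\}^2\big]\ge c\,|I|\sup_{t\in\R:\ \mathrm{dist}(t,I)\le A|I|}\|g(t)\|^2
\end{align}
for all $\R^p$-valued polynomials $g$ of degree less than $q$.
\end{lem}

\begin{proof}
Put $z(u,x)=(1,u,\ldots,u^{q-1})^\top\otimes x$, and let $U$ be uniform on $[0,1]$ and independent of $\X$. The second moment matrix of $z(U,\X)$ is a Kronecker product of positive definite matrices. The support of $z(U,\X)$ therefore contains a basis $z_1,\ldots,z_{pq}$ of $\R^{pq}$. Choose $\eta>0$ with $\max_k|z_k^\top v|\ge2\eta\|v\|$ for all $v$, and let $O_k$ be the ball of radius $\eta$ about $z_k$. Each ball has positive probability, and for every $v$ there is a ball throughout which $|z^\top v|\ge\eta\|v\|$.

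Let $a$ be the left endpoint of $I$, and define the coefficient vector $v$ by $x^\top g(a+|I|u)=z(u,x)^\top v$. The supremum in \eqref{count} is at most $C\|v\|^2$. The left side is at least $\eta^2\|v\|^2\min_kN_k/n$, where
\[
N_k=n\,\Pn\mathbf 1\big\{T\in I,\ z\big((T-a)/|I|,\X\big)\in O_k\big\}.
\]
This count is a sum of $n$ independent variables in $[0,1]$, and its mean $\mu_k$ is at least $cn|I|$ by $(A1)$. Since $e^{-y}\le1-5y/8$ on $[0,1]$, Markov's inequality gives
\[
P(N_k\le\mu_k/2)\le e^{\mu_k/2}\,\E e^{-N_k}\le e^{-\mu_k/8}.
\]
Summing over the $pq$ balls completes the proof.
\end{proof}

\begin{lem}[Completing the square]\label{lem:square}
Let the scalars $w\ge0$ and $R$ and the vector $\W$ be functions of $(\X,T)$. Suppose that, for some $c_0>0$,
\begin{align}\label{gram}
\Pn\{w(\W^\top v)^2\}\ge c_0\|v\|^2\quad\text{for all }v.
\end{align}
Then, for all $v$,
\[
\Pn\big[w\{(\varepsilon_T+R-\W^\top v)^2-(\varepsilon_T+R)^2\}\big]\ge\frac{c_0}4\|v\|^2-2\Pn(wR^2)-\frac4{c_0}\|\Pn(w\varepsilon_T\W)\|^2.
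\]
\end{lem}

\begin{proof}
With $y=\W^\top v$, the difference of squares is $y^2-2Ry-2\varepsilon_Ty\ge y^2/2-2R^2-2\varepsilon_Ty$. Multiply by $w$ and apply $\Pn$. Then use \eqref{gram} and the inequality $2S^\top v\le c_0\|v\|^2/4+4\|S\|^2/c_0$ with $S=\Pn(w\varepsilon_T\W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
For each $m$, set
\begin{gather*}
w_m=K_h(T-t_m),\qquad R_m=\X^\top\{\vb(T)-\vb(t_m)-(T-t_m)\vb'(t_m)\},\\
\W_m=\begin{pmatrix}\X\\ \X(T-t_m)/h\end{pmatrix},\qquad
v_m=\begin{pmatrix}\hat a_m-\vb(t_m)\\ h\{\hat b_m-\vb'(t_m)\}\end{pmatrix}.
\end{gather*}
The residual in the $m$th term of \eqref{kernel-crit} is $\varepsilon_T+R_m$ at the truth and $\varepsilon_T+R_m-\W_m^\top v_m$ at the estimator.

We first check \eqref{gram}. By $(A4)$, $K\ge c$ on $\pm[u_0,u_1]$ for some $0\le u_0<u_1\le1$. Once $h\le1/2$, one of the two intervals $t_m\pm h[u_0,u_1]$ lies in $[0,1]$. Call it $I_m$, so that $w_m\ge(c/h)\mathbf 1_{I_m}(T)$. For $v=(a^\top,b^\top)^\top$ we have $\W_m^\top v=\X^\top g(T)$, where $g(t)=a+b(t-t_m)/h$. One of the two values $g(t_m\pm h)=a\pm b$ has norm at least $\|v\|$. Apply Lemma \ref{lem:count} to $I_m$ with $q=2$ and $A=2/(u_1-u_0)$. It shows that \eqref{gram} holds for every $(w_m,\W_m)$, with a fixed $c_0$, outside an event of probability at most $2p(M+1)\exp(-cnh)\to0$.

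Now sum the inequality of Lemma \ref{lem:square} over $m$, taking $v=v_m$. By \eqref{feasible} and the definition of the estimator, the left sides add up to at most zero. Hence
\begin{align}\label{key}
\sum_{m=0}^M\|v_m\|^2\le C\sum_{m=0}^M\Big\{\Pn(w_mR_m^2)+\|\Pn(w_m\varepsilon_T\W_m)\|^2\Big\}.
\end{align}
Where $w_m\ne0$, we have $|R_m|\le Ch^2\|\X\|$ and $\|\W_m\|^2\le2\|\X\|^2$. Also $\E w_m\le C$, $\E w_m^2\le C/h$ and $\E(w_m\varepsilon_T\W_m)=0$. Since $T$ is independent of $(\X,\varepsilon)$, conditions $(A2)$--$(A3)$ and \eqref{variance} give
\begin{align}\label{moments}
\E\Pn(w_mR_m^2)\le Ch^4,\qquad\E\|\Pn(w_m\varepsilon_T\W_m)\|^2\le\frac C{nh}.
\end{align}
Markov's inequality, applied to the right side of \eqref{key}, proves the theorem.
\end{proof}

\section{Growing grids and the moment condition}\label{app:more}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
Divide $[0,1]$ into $D=\lceil2/\{(u_1-u_0)h\}\rceil$ equal cells. Their length is at least $(u_1-u_0)h/3$, and every $I_m$ contains one of them. Use that cell in place of $I_m$ above, with $A=6/(u_1-u_0)$. Whatever the grid, \eqref{key} then holds outside an event of probability at most $2pD\exp(-cnh)\to0$. Divide it by $M+1$, and apply \eqref{moments} and Markov's inequality.
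\end{proof}

\begin{proof}[Example for Remark \ref{rmk:moment}]
Take $p=1$, $L_i=1$, $\beta=0$ and $h=n^{-1/5}$, with $\pi$ and $K$ uniform. Impose positivity on the grid $\{0,1/2,1\}$. Let $P(X>x)=x^{-5/2}$ for $x\ge1$, and let $\varepsilon(t)=\zeta X^{1/2}$ for all $t$, where $\zeta$ is an independent fair sign. Then $0<\mathrm{Var}(X)<\infty$, and $(K0)$--$(K4)$ as printed in \cite{HPK} hold with $k=4$.

The program separates over the grid points, so $\hat\beta(1/2)$ is the positive part of the unconstrained estimate. That estimate has the form $\sum_i\omega_iX_i^{3/2}\zeta_i$, with weights $\omega_i$ depending only on the design. By the law of large numbers, $\Pn(w_1\W_1\W_1^\top)$ converges in probability to $\E X^2\,\mathrm{diag}(1,1/3)$. So, with probability tending to one, $\omega_i\ge c/(nh)$ for all subjects with $|T_{i,1}-1/2|\le h$.

With probability $1-(1-2/n)^n\to1-e^{-2}$, one of these subjects has $X_i>(nh)^{2/5}$. Given the design, with probability at least $1/4$ its sign is positive and the other terms have a nonnegative sum. Thus $\hat\beta(1/2)\ge c(nh)^{-2/5}=cn^{-8/25}$ with probability bounded away from zero. This is incompatible with the rate $n^{-2/5}\sqrt{\log n}$ in \eqref{HPK-rate}.
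\end{proof}

\section{Proof of Theorem \ref{thm:spline}}\label{app:spline}

We first construct a feasible spline close to the truth. Shape-preserving spline approximation is a classical subject; see \cite{DeVore,Beatson81,KLP}. Lemma \ref{lem:between} is essentially a case of Beatson's restricted range approximation, and its gluing step is his Lemma 3.2 \cite{Beatson82}. The correction in Lemma \ref{lem:shape} is a variant of Schoenberg's variation-diminishing approximation \cite{deBoor}. We prove both lemmas in the form needed for constraints on sub-intervals.

Take knots $0=\tau_0<\cdots<\tau_N=1$ with largest spacing $\delta$, and continue them over $\R$ with spacing $\delta$. Let $B_k$ be the B-spline of order $m\ge2$ with support $[\tau_k,\tau_{k+m}]$. We use the following standard facts \cite{deBoor}. The $B_k$ are continuous and nonnegative, and sum to one. Every spline of order $m$ has a unique expansion $\sum_kd_kB_k$. The B-spline coefficients of its derivative are positive multiples of $d_k-d_{k-1}$. Below, ``between'' includes the two end values.

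\begin{lem}\label{lem:between}
If $g^{(m-1)}$ is Lipschitz on $[0,1]$, there is a spline $\sigma$ of order $m$ such that, for all $t\in[0,1]$, $\sigma(t)$ lies between $0$ and $g(t)$ and $|g(t)-\sigma(t)|\le C\delta^m$.
\end{lem}

\begin{proof}
\emph{Local polynomials.} Let $H\subset[0,1]$ be a closed interval of positive length. The polynomials of degree less than $m$ that lie between $0$ and $g$ on $H$ form a compact set containing $0$. Choose one, $P$, that maximizes $\int_H|P|$, and put $\rho=g-P$.

Suppose that $\rho$ has fewer than $m$ zeros in $H$, counted with multiplicity up to $m$. Let $\omega$ be the monic polynomial with exactly these zeros. By Taylor's theorem, $\rho/\omega$ extends to a continuous function without zeros on $H$. For a small $\lambda\ne0$ with the sign of this function, $P+\lambda\omega$ lies between $P$ and $g$. Then $|P+\lambda\omega|=|P|+|\lambda\omega|$ on $H$, which contradicts maximality.

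So $\rho$ has at least $m$ zeros, and by Rolle's theorem each of $\rho,\ldots,\rho^{(m-1)}$ vanishes somewhere in $H$. As $\rho^{(m-1)}$ has the same Lipschitz constant as $g^{(m-1)}$, integration gives $|g-P|\le C|H|^m$ on $H$.

\emph{Gluing.} Put $x_\nu=\tau_{2m^2\nu}$, and let $P_\nu$ be the polynomial just constructed for $[x_{\nu-1},x_{\nu+1}]\cap[0,1]$. For $\nu\ge0$ with $x_\nu<1$, expand $P_{\nu+1}-P_\nu=\sum_kd_kB_k$. The sequence $(d_k)$ has at most $m-1$ strict sign changes. Indeed, each differentiation removes at most one, and after $m-1$ differentiations the coefficients are constant.

Split the indices $2m^2\nu\le k<2m^2(\nu+1)$ into $m$ consecutive blocks of length $2m$. On one block, say $\{k_0-m,\ldots,k_0+m-1\}$, the $d_k$ are all nonnegative or all nonpositive. The spline $D_\nu=\sum_{k\ge k_0}d_kB_k$ vanishes to the left of $\tau_{k_0}$ and equals $P_{\nu+1}-P_\nu$ to the right of $\tau_{k_0+m-1}$. Between these two knots only B-splines from the block are nonzero. Hence $D_\nu$ lies between $0$ and $P_{\nu+1}-P_\nu$ everywhere.

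Set $\sigma=P_0+\sum_\nu D_\nu$. On $[x_\nu,x_{\nu+1}]\cap[0,1]$ it equals $P_\nu+D_\nu$, which lies between $P_\nu$ and $P_{\nu+1}$. It therefore inherits both required properties from them.
\end{proof}

\begin{lem}\label{lem:shape}
Let $r\in\{0,1,2\}$ and $q\ge r+2$, and let $f^{(q-1)}$ be Lipschitz. Fix a partition of $[0,1]$ into finitely many intervals, called pieces, whose endpoints are knots. For all small $\delta$ there is a spline $s$ of order $q$ such that:
\begin{enumerate}
\item[(i)] $\|s-f\|_\infty\le C\delta^q$;
\item[(ii)] $s^{(r)}\ge0$ on each piece on which $f^{(r)}\ge0$, and likewise for $\le0$;
\item[(iii)] if $r\ge1$, then $s^{(r-1)}=f^{(r-1)}$ at the endpoints of all pieces.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:between} to $g=f^{(r)}$ with $m=q-r$. If $r=0$, take $s=\sigma$. Otherwise put $\rho=g-\sigma$. Both $\sigma$ and $\rho$ lie between $0$ and $g$, and $|\rho|\le C\delta^m$. We move the mass of $\rho$ onto nearby B-splines.

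For small $\delta$ each piece contains the support of some $B_k$. Given $x$ in a piece, consider the B-splines supported in that piece, normalized to be probability densities. If $x$ is in the support of the first or the last of them, let $\kappa_x$ be that density. Otherwise $x$ lies between the means of two consecutive densities, and we let $\kappa_x$ be their mixture with mean $x$. In both cases $\kappa_x$ is supported in the piece and within distance $(m+1)\delta$ of $x$.

The function $\sigma^*(z)=\int_0^1\kappa_x(z)\rho(x)\,\mathrm dx$ is a spline of order $m$. On each piece it has the same integral as $\rho$, and it is nonnegative or nonpositive there if $\rho$ is. Define $s$ by $s^{(r)}=\sigma+\sigma^*$ and $s^{(i)}(0)=f^{(i)}(0)$ for $i<r$. Then (ii) holds, and (iii) follows from $(s-f)^{(r)}=\sigma^*-\rho$.

For (i), put $\varphi_t(z)=\mathbf 1\{z\le t\}(t-z)^{r-1}$. Then
\[
s(t)-f(t)=\int_0^1\rho(x)\bigg\{\int_0^1\varphi_t(z)\kappa_x(z)\,\mathrm dz-\varphi_t(x)\bigg\}\,\mathrm dx.
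\]
The expression in braces is at most $C\delta^{r-1}$ in absolute value. Since $\varphi_t$ is affine on each side of $t$, that expression vanishes unless $x$ is within $(m+1)\delta$ of $t$ or of an endpoint of a piece. Such $x$ form a set of measure at most $C\delta$. Hence $|s(t)-f(t)|\le C\delta^m\delta^{r-1}\delta=C\delta^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spline}]
Apply Lemma \ref{lem:shape} to each $\beta_j$, cutting $[0,1]$ at the endpoints of its constrained intervals. For large $n$ this gives a feasible $s$ with $\sup_t\|s(t)-\vb(t)\|\le CK_n^{-q}$. Let $\psi_1,\ldots,\psi_d$ be an $L_2$-orthonormal basis of $\mathcal S_1\times\cdots\times\mathcal S_p$, so that $d\le CK_n$. Set
\[
w=1,\qquad R=\X^\top\{\vb(T)-s(T)\},\qquad\W=\big(\X^\top\psi_k(T)\big)_{k=1}^d.
\]

To check \eqref{gram}, let $H$ be a knot interval of $\mathcal S_j$. By $(B1)$, the knots of the other spaces cut $H$ into a bounded number of parts. Let $I$ be the longest. Any $g\in\mathcal S_1\times\cdots\times\mathcal S_p$ agrees on $I$ with a polynomial vector whose $j$th component equals $g_j$ on all of $H$. Since $|H|\le C|I|$, Lemma \ref{lem:count} gives
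\[
\Pn\big[\mathbf 1_I(T)\{\X^\top g(T)\}^2\big]\ge c\int_Hg_j^2.
\]
This holds for all $j$, $H$ and $g$ outside an event of probability at most $CK_n\exp(-cn/K_n)\to0$. Summing over $H$ and averaging over $j$ yields \eqref{gram}.

Apply Lemma \ref{lem:square} with $v$ the coordinate vector of $\widehat\vb-s$. Its left side is at most zero because $s$ is feasible. Therefore
\[
\|\widehat\vb-s\|_{L_2}^2\le C\big\{\Pn R^2+\|\Pn(\varepsilon_T\W)\|^2\big\}.
\]
By $(A1)$--$(A3)$ and \eqref{variance}, the right side has expectation at most
\[
CK_n^{-2q}+\frac Cn\sum_{k=1}^d\|\psi_k\|_{L_2}^2\le C\big(K_n^{-2q}+K_n/n\big).
\]
Markov's inequality and $\|s-\vb\|_{L_2}\le CK_n^{-q}$ complete the proof.
\end{proof}

\end{document}
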